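# Outsourcing to a firm of unknown risk aversion: Is it optimal to pay an affine rent?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the outsourcing model of Espinosa, Hillairet, Jourdain and Pontier, the rent is assumed to be affine in the operational cost. We ask whether an outsourcer who does not know its partner's risk aversion loses anything by this restriction. Utilities are exponential, the marginal cost of effort is convex, and a single contract, with an arbitrary measurable rent, must be accepted by every possible partner.

For a Gaussian cost whose variance exceeds an explicit bound, we prove that the affine Stackelberg rent is worst-case optimal if and only if the possible risk aversions fill an explicit interval. If the achievable saving is bounded and the noise is large enough for fixed risk premia, the same rent is Bayesian optimal if and only if the risk aversion is uniformly distributed on that interval. This gives a one-period justification for the linear contract of the exponential-normal model, which is never optimal when risk aversion is known. Both optimality results can fail for small noise, and no affine rent is optimal if the cost is bounded below.

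## 1 Introduction

A public authority that delegates the operation of a hospital or a railway often pays a fixed rent plus a share of the realized cost. Models of such partnerships usually take this affine form for granted, together with exponential utilities, because equilibria can then be computed.

The assumption is hard to defend in a one-period model. Mirrlees [12] showed that, with Gaussian noise, a very large penalty on very rare outcomes approaches the first best, and so beats every affine rent. However, his penalty is tuned to the risk aversion of the operator, which the outsourcer seldom knows. Espinosa, Hillairet, Jourdain and Pontier [7] allow this risk aversion to be unknown. Their analysis relies on the fact that an affine rent induces the same effort whatever the risk aversion. This suggests our question: *how uncertain about its partner's risk aversion must the outsourcer be for the affine rent to become optimal among all rents?*

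Other justifications of affine contracts change the timing or the knowledge of the technology. Holmström and Milgrom [8] let the agent control a Brownian motion in continuous time. In Edmans and Gabaix [6] and Carroll and Meng [3], the agent sees the noise before acting. Carroll [2], Dütting, Roughgarden and Talgam-Cohen [5] and Zuo [15] take a worst case over technologies or output distributions, with a risk-neutral agent and limited liability.

The work closest to ours in its information structure is that of Jullien, Salanié and Salanié [9], who screen a private risk aversion under moral hazard with two outcomes. Rosenthal [13] takes a worst case over both risk preferences and technologies. Castro-Pires, Chade and Swinkels [4] give a general method for menus under moral hazard and adverse selection. We know of no earlier result in which uncertainty about risk aversion alone makes the affine contract exactly optimal in the static exponential-normal model.

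Our answer involves both equilibria of [7]. Compute the Stackelberg slope for the most risk-averse possible partner, with coefficient $\bar v$. Let $v^N<\bar v$ be the risk aversion for which this slope would be the Nash slope. For Gaussian noise that is not too small, the affine rent is worst-case optimal exactly when every risk aversion in $(v^N,\bar v]$ is possible. The uniform law on this interval is the only prior for which it can be Bayesian optimal. For that prior it is optimal when savings are bounded and the noise is large.

The reason is the following. The derivative of the partner's certainty equivalent with respect to its risk aversion is proportional to a relative entropy. Giving incentives to a type forces this entropy to be large, and only affine rents attain the minimum. A nonlinear rent can lower the risk premium by weakening incentives at risk aversions that never occur. It cannot do so when the whole interval occurs.

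Section 2 sets out the model, Section 3 states the results, and Section 4 treats a quadratic example. The proofs occupy Sections 5 to 8.

## 2 Problem formulation

### 2.1 Costs and revenue

We use Situation 2 of [7], where firm $I$ finances the project and firm $J$ operates it. There the operational cost is $C^{op}=\mu-\varphi(e)-\delta\psi(a)$ and the rent is $\alpha+\beta C^{op}+\gamma g(m)$. The effort $e$ is paid by firm $J$ and brings firm $I$ a benefit $b^e(e)$.

We replace $\alpha+\beta C^{op}$ by an arbitrary Borel function of $C^{op}$, with no sign constraint. The quality $a$ is chosen by firm $I$, and the maintenance $m$ is determined by $\gamma$ alone. They only add constants to the cash flows, and we keep them fixed.

We measure effort by the saving $x=\varphi(e)-\varphi(0)\in[0,\ell)$, where $\ell\le\infty$. Write $e=k(x)$ and $b=b^e\circ k$. Put $\xi=\mathbb E[\mu]-\mu$, so that observing $C^{op}$ amounts to observing $x+\xi$. Up to a constant for firm $I$, the cash flows are
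$$w(x+\xi)-k(x)\ \text{ for firm }J,\qquad b(x)+x+\xi-w(x+\xi)\ \text{ for firm }I.$$
Here $w$ is the rent net of operational and maintenance costs. The rents of [7] are the affine functions $w$, with slope $\kappa=1-\beta$.

We assume throughout that:

- $\mu$ is not constant and $\mathbb E[e^{\lambda\mu}]<\infty$ for all $\lambda\in\mathbb R$;
- $k$ is $C^2$, $k(0)=k'(0)=0$, $k(\ell-)=\infty$, $k''$ is nondecreasing, and $c:=k''(0)>0$;
- $b^e$ is continuous, nondecreasing and concave on $\mathbb R_+$, is $C^1$ on $(0,\infty)$, and $(b^e)'(\infty)=0$.

The conditions on $k''$ are not in [7]. On the other hand, we do not require $\mu$ to be bounded below or $\varphi$ to be bounded.

The surplus $S(x)=b(x)+x-k(x)$ is strictly concave as a function of $e$, and tends to $-\infty$ as $x\to\ell$. We set
$$\bar x=\max\{x: S(x)\ge S(0)\}.$$

### 2.2 Optimization problems

Let $\mathcal C_v(Z)=-\frac1v\ln\mathbb E[e^{-vZ}]$ and $\mathcal C_0(Z)=\mathbb E[Z]$. Firm $I$ has risk aversion $u\ge0$. It knows that the risk aversion of firm $J$ lies in a nonempty bounded set $K$, closed in $(0,\infty)$. Let $\bar v=\max K$.

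A *contract* consists of a Borel function $w:\mathbb R\to\mathbb R$ and a Borel family of efforts $(x_v)_{v\in K}$ such that, for every $v\in K$,
$$x_v\in\arg\max_{x\in[0,\ell)}\ \{\mathcal C_v(w(x+\xi))-k(x)\},\quad\text{and this maximum is nonnegative.}$$
As in [7], a single rent is offered. Requiring every type to accept corresponds to an infinite penalty for refusal in [7].

When the effort is $x$, the certainty equivalent of firm $I$ is
$$\pi(x)=b(x)+\mathcal C_u\big(x+\xi-w(x+\xi)\big).$$
A contract is *worst-case optimal* if it maximizes $\inf_{v\in K}\pi(x_v)$. If the risk aversion is a random variable $\mathcal V$, independent of $\mu$ and with support $K$ in $(0,\infty)$, a contract is *Bayesian optimal* if it maximizes $\mathcal C_u(\pi(x_{\mathcal V}))$. The latter is the criterion of [7].

## 3 Main results

### 3.1 The best affine rent

Under an affine rent of slope $\kappa\ge0$, every type chooses the effort with $k'(x)=\kappa$. Negative slopes are worse than slope zero. The intercept is fixed by the participation of type $\bar v$. For both criteria, the best affine value is therefore $\hat\Lambda=\max\Lambda$, where
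$$\Lambda(x)=S(x)+\mathcal C_u\big((1-k'(x))\xi\big)+\mathcal C_{\bar v}\big(k'(x)\xi\big).$$
Let $\hat x$ be a maximizer, $\hat\kappa=k'(\hat x)=1-\hat\beta$, and
$$\hat w(y)=\hat\kappa(y-\hat x)+k(\hat x)-\mathcal C_{\bar v}(\hat\kappa\xi).$$
For Gaussian $\mu$ the maximizer is unique, by Lemma 2 below.

Let $\mathbb E_\theta$ denote expectation under the probability with density proportional to $e^{-\theta\xi}$. With $\kappa=k'(x)$,
$$\Lambda'(x)=b'(x)+1-\kappa-k''(x)\big(\mathbb E_{u(1-\kappa)}[\xi]-\mathbb E_{\bar v\kappa}[\xi]\big).$$
This is positive near $0$, and also whenever $\bar v\kappa\le u(1-\kappa)$. Hence $\hat x>0$ and
$$S'(\hat x)=k''(\hat x)\big(\mathbb E_{\theta_0}[\xi]-\mathbb E_{\theta_1}[\xi]\big)>0,\qquad \theta_0:=u\hat\beta<\theta_1:=\bar v\hat\kappa. \tag{1}$$
This is the equation for the Stackelberg slope in [7, Theorem 6]. Define
$$v^N=\frac{u\hat\beta}{1-\hat\beta}<\bar v .$$
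If $u=0$, then $v^N=0$. If $u>0$, then $\hat\beta=v^N/(u+v^N)$, which is the formula for the Nash slope in [7, Theorem 2].

### 3.2 Worst-case optimality

**Theorem 1.** *Let $\mu$ be Gaussian with variance $\sigma^2$.*

*(i) If $(v^N,\bar v]\not\subset K$, no affine contract is worst-case optimal.*

*(ii) Suppose that $(v^N,\bar v]\subset K$ and that*
$$\sigma\ge\bar x\qquad\text{or}\qquad c\,v^N\sigma^2\ge1. \tag{2}$$
*Then $\hat w$ is worst-case optimal, and every worst-case optimal rent equals $\hat w$ almost everywhere.*

**Remark 1.** Finitely many types never make the affine rent optimal, however far apart they are. If $v^N<0$, no set $K$ does. Without (2), the proof of (ii) still shows that $\hat w$ is optimal among concave functions $w$.

### 3.3 Bayesian optimality

For Gaussian $\mu$, the function $\Lambda$ and the rent $\hat w$ depend on $(u,\bar v,\sigma)$ only through the products $u\sigma^2$ and $\bar v\sigma^2$.

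**Theorem 2.** *Let $\mu$ be Gaussian with variance $\sigma^2$.*

*(i) If an affine contract is Bayesian optimal, then $v^N\ge0$ and $\mathcal V$ is uniform on $[v^N,\bar v]$.*

*(ii) Assume $\ell<\infty$. Fix $k$, $b^e$ and the products $u\sigma^2$ and $\bar v\sigma^2$, and suppose that $v^N\ge0$. There is $\sigma_0$ such that, if $\sigma\ge\sigma_0$ and $\mathcal V$ is uniform on $[v^N,\bar v]$, then $\hat w$ is Bayesian optimal.*

For a risk-neutral outsourcer, the prior singled out is the uniform law on $[0,\bar v]$, whatever the technology. We do not compute $\sigma_0$.

### 3.4 The role of the noise

Neither the Gaussian assumption nor the lower bounds on $\sigma$ can simply be removed.

**Theorem 3.** *In each of the following cases, no affine contract is optimal for either criterion.*

*(i) The variable $\mu$ is bounded below.*

*(ii) The variable $\mu$ is not Gaussian, and $u$ and $\bar v$ are small enough, for given $k$, $b^e$ and law of $\mu$.*

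*(iii) The variable $\mu$ is Gaussian, $u=0$, $b^e=0$, $k(x)=x^2/2$ on $[0,1]$, $K=(0,\sigma^{-2}]$, and $\sigma$ is small enough.*

Thus, if one keeps the lower bound on $\mu$ imposed in [7], the affine form always costs firm $I$ something.

## 4 Numerical example

Take $\mu$ Gaussian, $k(x)=cx^2/2$ and $b^e=0$. Then $\bar x=2/c$ and
$$\hat\kappa=\frac{1+cu\sigma^2}{1+c(u+\bar v)\sigma^2},\qquad v^N=\bar v\,\frac{cu\sigma^2}{1+cu\sigma^2}.$$
The first condition in (2) reads $c\sigma\ge2$. It says that the first-best effort moves the mean cost by at most half a standard deviation.

For $u=0$ we obtain the Holmström–Milgrom slope $1/(1+c\bar v\sigma^2)$. So if $c\sigma\ge 2$ and the outsourcer knows only that $v\le\bar v$, their contract is the unique worst-case optimum of the one-period problem.

For $u=\bar v=\sigma=1$ and $c=2$, we find $\hat\beta=2/5$, $v^N=2/3$ and $\hat\Lambda=-0.05$. The first-best value for $v=1$ is $0$. If $K=[\underline v,1]$, nonlinear rents recover part of this gap when $\underline v>2/3$, and none of it when $\underline v\le2/3$.

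## 5 Proofs of the necessary conditions

**Lemma 1.** *Let $\hat x$ be any maximizer of $\Lambda$, and let $\eta$ be smooth and bounded, with bounded derivatives. For small $\varepsilon>0$ there is a contract with rent $\hat w(y)+\varepsilon\eta(y-\hat x)-\omega_\varepsilon$, for a constant $\omega_\varepsilon$, such that*
$$\pi(x_v)=\hat\Lambda+\varepsilon\Delta(v)+o(\varepsilon)$$
*uniformly in $v\in K$, where*
$$\Delta(v)=\frac{S'(\hat x)}{k''(\hat x)}\,\mathbb E_{v\hat\kappa}[\eta'(\xi)]-\mathbb E_{\theta_0}[\eta(\xi)]+\mathbb E_{\theta_1}[\eta(\xi)]. \tag{3}$$
*Equivalently,*
$$\Delta(v)=\int_{\theta_0}^{\theta_1}\Big(\mathrm{Var}_\theta(\xi)\,\mathbb E_{v\hat\kappa}[\eta'(\xi)]-\mathrm{Cov}_\theta(\xi,\eta(\xi))\Big)d\theta. \tag{4}$$

*Proof.* The term $\varepsilon\eta$ adds to the objective of type $v$ the quantity
$$-\frac1v\ln\mathbb E_{v\hat\kappa}\big[e^{-v\varepsilon\eta(x-\hat x+\xi)}\big]=\varepsilon\,\mathbb E_{v\hat\kappa}[\eta(x-\hat x+\xi)]+O(\varepsilon^2).$$
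This expansion holds with two derivatives in $x$, uniformly in $x$ and $v\in(0,\bar v]$. Since $k''\ge c$, the objective remains strictly concave, and its maximizer is
$$x_v=\hat x+\varepsilon\,\mathbb E_{v\hat\kappa}[\eta'(\xi)]/k''(\hat x)+o(\varepsilon).$$
Choose $\omega_\varepsilon$ so that type $\bar v$ gets exactly zero. Then all types accept, and $\omega_\varepsilon=\varepsilon\mathbb E_{\theta_1}[\eta(\xi)]+o(\varepsilon)$.

In the same way, $\pi(x)$ changes by $\omega_\varepsilon-\varepsilon\mathbb E_{\theta_0}[\eta(x-\hat x+\xi)]+O(\varepsilon^2)$. The unperturbed $\pi$ has derivative $S'(\hat x)$ at $\hat x$, which gives (3). Formula (4) follows from (1) and $\partial_\theta\mathbb E_\theta[Z]=-\mathrm{Cov}_\theta(\xi,Z)$. ∎

**Proof of Theorems 1(i) and 2(i).** Put $G(v)=\mathbb E_{v\hat\kappa}[\eta'(\xi)]=\mathbb E[\eta'(\xi-v\hat\kappa\sigma^2)]$. Gaussian integration by parts in (4) gives
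$$\Delta(v)=\sigma^2\hat\kappa\int_{v^N}^{\bar v}\big(G(v)-G(s)\big)\,ds .$$
Taking $\eta$ trigonometric, we can make $G$ any linear combination of the functions $\cos\lambda v$ and $\sin\lambda v$, $\lambda\neq0$. These combinations are dense in the continuous functions on any compact interval.

If $(v^N,\bar v]\not\subset K$, some open subinterval of $(v^N,\bar v)$ misses $K$. Let $G$ approximate a nonzero continuous function that is nonpositive and supported in this subinterval. Then $\inf_K\Delta>0$, so $\hat w$ is not worst-case optimal.

If $\hat w$ is Bayesian optimal, then using $\eta$ and $-\eta$ gives $\mathbb E[\Delta(\mathcal V)]=0$. Hence $\mathcal V$ has the characteristic function of the uniform law on $[v^N,\bar v]$. ∎

**Proof of Theorem 3(i) and (ii).** For each maximizer $\hat x$, it suffices to find $\eta$ with $\inf_K\Delta>0$.

(i) Let $\xi\le y_1$ almost surely, and take $\eta(y)=e^{\lambda y}$ on $(-\infty,y_1]$, with $\lambda>0$. The map $\theta\mapsto\mathbb E_\theta[e^{\lambda\xi}]$ is nonincreasing. Since $e^{(\theta_1-\theta_0)\xi}$ is bounded, we have $\mathbb E_{\theta_0}[e^{\lambda\xi}]\le C\,\mathbb E_{\theta_1}[e^{\lambda\xi}]$ with $C$ independent of $\lambda$. By (3),
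$$\Delta(v)\ge\big(\lambda S'(\hat x)/k''(\hat x)-C\big)\,\mathbb E_{\theta_1}[e^{\lambda\xi}],$$
which is positive for large $\lambda$.

(ii) There is a function $\eta=\pm\cos\lambda y$ or $\pm\sin\lambda y$ with $\mathrm{Var}(\xi)\mathbb E[\eta'(\xi)]>\mathbb E[\xi\eta(\xi)]$. Otherwise the characteristic function of $\xi$ would solve the Gaussian differential equation (this is Stein's characterization). By (1), $\hat x$ lies below the maximizer of $S$, so $\hat\kappa$ is bounded. Thus $\theta_0$, $\theta_1$ and $v\hat\kappa$ tend to $0$ with $(u,\bar v)$, and the integrand in (4) is eventually bounded below by a positive constant. ∎

## 6 Proofs for the worst-case problem

From now on $\xi=\sigma Y$, where $Y$ has the standard Gaussian law $\Gamma$. We index types by $t=v\sigma^2$, write $x_t$ for their efforts, and put $t_0=v^N\sigma^2$ and $T=\bar v\sigma^2$. Define
$$S_0(x)=S(x)-\tfrac12t_0\hat\kappa,\qquad L(x)=S_0(x)-\tfrac12(T-t_0)k'(x)^2 .$$

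**Lemma 2.** *With $c_0=c/(2\hat\kappa)$, we have $\Lambda(x)\le L(x)\le\hat\Lambda-c_0(x-\hat x)^2$.*

*Proof.* Since $u+v^N=u/\hat\kappa\ge0$, expanding gives
$$L(x)-\Lambda(x)=\tfrac12\sigma^2(u+v^N)(k'(x)-\hat\kappa)^2\ge 0.$$
Hence $L(\hat x)=\hat\Lambda$ and $L'(\hat x)=0$. As a function of $e=k(x)$, the quantity $k'(x)^2$ has the nondecreasing derivative $2k''(x)$. So $L(x)-x$ is concave in $e$, with slope $-1/\hat\kappa$ at $k(\hat x)$. Therefore
$$L(x)-\hat\Lambda\le x-\hat x-\frac{k(x)-k(\hat x)}{\hat\kappa}\le-c_0(x-\hat x)^2. \qquad ∎$$

### 6.1 Risk premium and entropy

Let $\Gamma_z$ be the Gaussian law with mean $z$ and variance one. For a law $Q$ with finite relative entropy $H(Q)=H(Q|\Gamma)$, let $\mathsf m(Q)$ be its mean and put $H_0(Q)=H(Q|\Gamma_{\mathsf m(Q)})$. Then
$$H(Q)=\tfrac12\mathsf m(Q)^2+H_0(Q).$$
We use two standard facts. The first is the Gibbs inequality $\int f\,dQ\le H(Q)+\ln\int e^fd\Gamma$. The second is the Hellinger bound $\int(\sqrt Z-\sqrt{Z'})^2d\Gamma\le H(Z\Gamma|Z'\Gamma)$ for probability densities $Z,Z'$.

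Assume $(v^N,\bar v]\subset K$, so that $t_0\ge0$, and fix a contract. Put
$$\Phi(t,x)=\mathcal C_{t/\sigma^2}\big(w(x+\sigma Y)\big),\qquad \Psi(t,x)=\Phi(t,x)-k(x),\qquad W(t)=\sup_x\Psi(t,x).$$
These functions are nonincreasing in $t$. Participation gives $\mathbb E[e^{-\bar vw(x_T+\sigma Y)}]<\infty$, and Gaussian likelihood ratios have moments of all orders. By Hölder's inequality, $\Phi$ is therefore finite and smooth on $(0,T)\times\mathbb R$, and $\Phi(0,x)\in(-\infty,\infty]$.

For $0<t<T$, let $Q_{t,x}$ have density proportional to $\exp(-tw(x+\sigma y)/\sigma^2)$ with respect to $\Gamma$. Differentiation gives
$$\partial_x\Phi=-\frac\sigma t\,\mathsf m(Q_{t,x}),\qquad \rho:=-\partial_t\Phi=\frac{\sigma^2}{t^2}H(Q_{t,x}). \tag{5}$$
The second formula is the identity behind Herbst's argument [10]. We will combine it with a lower bound on the entropy, where Herbst uses an upper bound. From (5),
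$$\rho=\tfrac12(\partial_x\Phi)^2+D,\qquad D:=\frac{\sigma^2}{t^2}H_0(Q_{t,x})\ge0 . \tag{6}$$
Also, $H(Q_{t,x})$ is nondecreasing in $t$, its derivative being a positive multiple of a variance.

For $t\in(t_0,T)$, let $q_t$, $\rho_t$ and $D_t$ be the values of $\partial_x\Phi$, $\rho$ and $D$ at $(t,x_t)$. The first-order condition says that $q_t=k'(x_t)$, or else $x_t=0$ and $q_t\le0$. In both cases
$$\rho_t\ge\tfrac12k'(x_t)^2+D_t. \tag{7}$$

**Lemma 3.** *For $t\in(t_0,T)$, we have $W(t)\ge\int_t^T\rho_s\,ds$, and*
$$\pi(x_t)\le S_0(x_t)-\Psi(t_0,x_t)\le S_0(x_t)-\int_{t_0}^t\rho(s,x_t)\,ds-\int_t^T\rho_s\,ds. \tag{8}$$

*Proof.* For $s\in(t_0,T)$, the nonnegative function $W-\Psi(\cdot,x_s)$ vanishes at $s$. So $W'(s)=-\rho_s$ wherever the monotone function $W$ is differentiable. As $W(T)\ge0$, the first claim follows. Moreover
$$\Psi(t_0,x_t)\ge W(t)+\int_{t_0}^t\rho(s,x_t)\,ds,$$
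which gives the second inequality in (8).

If $t_0=0$, the first inequality in (8) is Jensen's. If $t_0>0$, we use the classical risk-sharing bound [1, 11]
$$\mathcal C_u(A)+\mathcal C_{v}(B)\le\mathcal C_{uv/(u+v)}(A+B),$$
which is Hölder's inequality. Take $v=v^N$, $B=w(x_t+\xi)$ and $A=x_t+\xi-B$. The right-hand side is then $x_t-t_0\hat\kappa/2$. ∎

The first integral in (8) involves type $s$ at an effort that it does not choose. Since $\Psi(s,\cdot)$ need not be concave, we need a separate estimate there.

**Lemma 4.** *Let $0<t<T$ and $R=\Phi(t,x+d)-\Phi(t,x)-d\,\partial_x\Phi(t,x)$. Then $R\le d^2/(2t)$. If $|d|\le\sigma$, then also*
$$R\le\frac{d^2}\sigma\sqrt{6D(t,x)}.$$

*Proof.* Put $\tau=d/\sigma$, and let $Q^0$ be $Q_{t,x}$ translated to have mean zero. A Gaussian change of measure gives $R=\sigma^2r/t$, where
$$r=\frac{\tau^2}2-\ln\int e^{\tau y}dQ^0 .$$
Jensen's inequality gives $r\le\tau^2/2$, which is the first bound.

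Let $F(y)=e^{\tau y}-1-\tau y\ge0$. Then
$$r=\ln\Big(1+\int Fd\Gamma\Big)-\ln\Big(1+\int FdQ^0\Big)\le\Big(\int Fd\Gamma-\int FdQ^0\Big)^+ .$$
Apply the Gibbs inequality to $-\lambda F$, use $e^{-z}\le1-z+z^2/2$ for $z\ge0$, and optimize over $\lambda>0$. This yields
$$r\le\Big(2H_0(Q_{t,x})\int F^2d\Gamma\Big)^{1/2}.$$
The integral $\int F^2d\Gamma$ is a power series in $\tau^2$ with nonnegative coefficients, starting at $\tau^4$. At $\tau=1$ it equals $e^2-4\sqrt e+2<3$. It is therefore at most $3\tau^4$ for $|\tau|\le1$, and the second bound follows from (6). ∎

### 6.2 Proof of Theorem 1(ii)

Consider a contract with $\inf_K\pi(x_v)\ge\hat\Lambda$. We must show that $w=\hat w$ almost everywhere.

By (8) and Lemma 2, $S_0(x_t)\ge\hat\Lambda\ge L(0)=S_0(0)$. So $x_t\le\bar x$ for $t\in(t_0,T)$. Put
$$x_*=\inf_{t_0<t<T}x_t,\qquad\kappa_*=k'(x_*).$$
We claim that, for every $s\in(t_0,T)$,
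$$\rho(s,x_*)\ge\tfrac12\kappa_*^2,\quad\text{with strict inequality if }x_s>x_*>0. \tag{9}$$

This is trivial if $x_*=0$, and follows from (7) if $x_s=x_*$. Otherwise let $d=x_s-x_*>0$. Type $s$ weakly prefers $x_s$ to $x_*$, so
$$\Phi(s,x_*+d)-\Phi(s,x_*)\ge\kappa_*d+\tfrac12k''(x_*)d^2. \tag{10}$$

Suppose first that $ct_0\ge1$. Then $k''(x_*)>1/s$, and the first bound of Lemma 4 gives $\partial_x\Phi(s,x_*)>\kappa_*$. By (6), this proves (9). If $w$ is concave, then so is $\Phi(s,\cdot)$, and the same conclusion follows directly from (10). This justifies Remark 1.

Suppose next that $\sigma\ge\bar x$. By the second bound of Lemma 4, the Cauchy–Schwarz inequality and (6), the left-hand side of (10) is at most
$$d\sqrt{1+3d^2/\sigma^2}\,\sqrt{2\rho(s,x_*)}.$$
Since $k''(x_*)\ge\kappa_*/x_*$, the right-hand side is at least $\kappa_*d\sqrt{1+d/x_*}$. Finally $3x_*d\le3\bar x^2/4<\sigma^2$, so $3d^2/\sigma^2<d/x_*$. This proves (9).

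Now choose $t_n\in(t_0,T)$ with $x_{t_n}\to x_*$ and $t_n\to t_*\in[t_0,T]$. We apply (8) and Fatou's lemma, then (7) and (9), and then Lemma 2:
$$\hat\Lambda\le S_0(x_*)-\int_{t_0}^{t_*}\rho(s,x_*)\,ds-\int_{t_*}^T\rho_s\,ds\le L(x_*)\le\hat\Lambda-c_0(x_*-\hat x)^2 .$$
Hence $x_*=\hat x>0$, and the integrands equal $\hat\kappa^2/2$ for almost every $s$. For such an $s$, (7) and (9) force $x_s=\hat x$ and $D_s=0$.

So $Q_{s,\hat x}$ is a translate of $\Gamma$, which means that $w$ is affine almost everywhere. Its slope is $q_s=\hat\kappa$. Participation implies that its intercept is at least that of $\hat w$, and $\pi(\hat x)\ge\hat\Lambda$ gives the reverse inequality. ∎

## 7 Proofs for the Bayesian problem

The previous proof found one type for which the contract does no better than $\hat w$. We now need a bound on average over all types. The error terms will be absorbed by the deficit $D$ and by the quadratic term in Lemma 2.

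### 7.1 Two stability estimates

**Lemma 5.** *For each $\varepsilon>0$ there is $h_\varepsilon>0$ with the following property. Let $Q=Z\Gamma$, with $Z>0$ and $H(Q)\le h_\varepsilon$. For $0<\nu\le1$, let $Q^\nu$ be the law proportional to $Z^\nu\Gamma$. Then*
$$|\mathsf m(Q^\nu)-\nu\,\mathsf m(Q)|\le\varepsilon\sqrt{H_0(Q)}.$$

*Proof.* Write $\mathsf m=\mathsf m(Q)$ and $Z_0=e^{\mathsf my-\mathsf m^2/2}$. Put
$$A=\frac{Z^\nu-Z_0^\nu}{Z-Z_0}-\nu,$$
extended by continuity where $Z=Z_0$. Both $Z_0^\nu$ and $Z-Z_0$ integrate to zero against $(y-\nu\mathsf m)\,d\Gamma$. Hence
$$\big(\mathsf m(Q^\nu)-\nu\mathsf m\big)\int Z^\nu d\Gamma=\int(Z-Z_0)A\,(y-\nu\mathsf m)\,d\Gamma .$$
By the Cauchy–Schwarz and Hellinger bounds, the right-hand side has modulus at most $\sqrt{2BH_0(Q)}$, where
$$B=\int(Z+Z_0)A^2(y-\nu\mathsf m)^2d\Gamma .$$
It suffices to show that $\int Z^\nu d\Gamma\to1$ and $B\to0$ along any sequence of pairs $(Q,\nu)$ with $H(Q)\to0$.

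Along such a sequence, $\mathsf m\to0$ and $Z\to1$ in $L^1(\Gamma)$. So $1\ge\int Z^\nu d\Gamma\ge\int\min(Z,1)\,d\Gamma\to1$, and $A\to0$ in measure.

The Gibbs inequality applied to $\lambda y^2$, with $\lambda\downarrow0$, gives $\limsup\int y^2dQ\le1$. By Scheffé's lemma, $(1+y^2)Z$ converges in $L^1(\Gamma)$. Concavity of $z^\nu$ gives $0\le A+\nu\le\max(Z,Z_0)^{\nu-1}$, so that
$$(Z+Z_0)A^2\le Z+Z_0+2Z_0^{-2}.$$
The integrand of $B$ is thus uniformly integrable, and $B\to0$. ∎

**Lemma 6.** *There are absolute constants $C,\tau_0>0$ with the following property. Let $Q'$ and $Q$ have densities with respect to $\Gamma$ proportional to $Z(y)$ and $Z(y+\tau)$, where $|\tau|\le\tau_0$. If $H(Q')\le1$ and $H(Q)\le1$, then*
$$|\mathsf m(Q)-\mathsf m(Q')|\le C|\tau|\Big(\sqrt{H_0(Q')}+H_0(Q)\Big).$$

*Proof.* Let $|\tau|\le1$ and $n=\mathsf m(Q)-\mathsf m(Q')$. Let $f\Gamma$ be $Q'$ translated to have mean zero. Put $\chi=e^{\tau y-\tau^2/2}$ and $N=\int f\chi\,d\Gamma$. By Jensen's inequality, $N\ge e^{-1/2}$.

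The translate of $Q$ by $\tau-\mathsf m(Q')$ is $(f/N)\Gamma_\tau$. Its mean is $\tau+n$, and its entropy relative to $\Gamma_\tau$ is $H_0(Q)+n^2/2$. Setting $h=(y-\tau)\chi-y$, we obtain
$$Nn=\int(f-1)h\,d\Gamma,\qquad |h|\le2|\tau|(1+y^2)(1+\chi).$$

Split the integral along the set $E=\{f\le(1+N)e^{2+y^2/8}\}$. On $E$, write $f-1=(\sqrt f-1)(\sqrt f+1)$. The Cauchy–Schwarz and Hellinger bounds give
$$\int_E|f-1||h|\,d\Gamma\le C|\tau|\sqrt{1+N}\sqrt{H_0(Q')}.$$
Outside $E$, both $z=f$ and $z=f/N$ satisfy $\ln z\ge2+y^2/8$, and hence $z(1+y^2)\le8(z\ln z-z+1)$. Since $z\ln z-z+1\ge0$ everywhere,
$$\int_{E^c}|f-1||h|\,d\Gamma\le16|\tau|\Big(H_0(Q')+N\big(H_0(Q)+n^2/2\big)\Big).$$
Dividing by $N$ and using $H_0(Q')\le1$, we get
$$|n|\le C|\tau|\big(\sqrt{H_0(Q')}+H_0(Q)+n^2\big).$$
As $|n|\le2\sqrt2$, the last term can be absorbed into the left-hand side when $\tau_0$ is small. ∎

### 7.2 Proof of Theorem 2(ii)

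The objects $t_0$, $T$, $S_0$, $L$, $\hat x$ and $\hat\Lambda$ do not depend on $\sigma$. Below, the constants $C$ and $M$ depend neither on $\sigma\ge\ell$ nor on the contract, and the thresholds on $\sigma$ do not depend on the contract. By Jensen's inequality, it suffices to prove that, for large $\sigma$,
$$\int_{t_0}^T\pi(x_t)\,dt\le(T-t_0)\hat\Lambda. \tag{11}$$

**Case $t_0>0$.** Here $v^N\in K$, so $W(t_0)$ is finite. Let $r_t=W(t_0)-\Psi(t_0,x_t)$ be the loss of type $t_0$ if it copies the effort of type $t$. We claim that, for all $t\in(t_0,T)$,
$$S_0(x_t)-(T-t_0)\rho_t+r_t\le\hat\Lambda. \tag{12}$$
Given (12), the first inequality in (8) yields $\pi(x_t)\le\hat\Lambda+(T-t_0)\rho_t-W(t_0)$. Then (11) follows by integration, because $W(t_0)\ge\int_{t_0}^T\rho_t\,dt$ by Lemma 3.

To prove (12), note that $k(x_t+d)-k(x_t)\ge q_td+cd^2/2$ for every feasible $d$. By Lemma 4,
$$r_t\le\sup_{|d|\le\ell}\Big\{\big(\partial_x\Phi(t_0,x_t)-q_t\big)d+\Big(\frac{\sqrt{6D(t_0,x_t)}}\sigma-\frac c2\Big)d^2\Big\}. \tag{13}$$
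Monotonicity of the entropy gives $\rho(t_0,x_t)\le(T/t_0)^2\rho_t$. So (13) implies $r_t\le C\sqrt{\rho_t}$. As $S_0$ is bounded above, there is $M$ such that (12) holds whenever $\rho_t\ge M$.

Suppose now that $\rho_t\le M$. For large $\sigma$, the coefficient of $d^2$ in (13) is at most $-c/4$, and so
$$r_t\le\big(\partial_x\Phi(t_0,x_t)-q_t\big)^2/c .$$
Also $H(Q_{t,x_t})\le T^2M/\sigma^2$. Given $\varepsilon>0$, we can therefore apply Lemma 5 with $\nu=t_0/t$ once $\sigma$ is large. By (5) and (6), it gives
$$|\partial_x\Phi(t_0,x_t)-q_t|\le\varepsilon\,\frac T{t_0}\sqrt{D_t}.$$
Fix $\varepsilon$ with $\varepsilon^2T^2\le c\,t_0^2(T-t_0)$. Then $r_t\le(T-t_0)D_t$. By (7), the left-hand side of (12) is at most $L(x_t)\le\hat\Lambda$.

**Case $t_0=0$.** Choose $M>0$ with $\max S-TM\le\hat\Lambda-c_0\ell^2$, and put $j_s=\min(k'(x_s)^2/2,\,M)$. By Lemma 2 and (7),
$$S(x_s)-Tj_s\le\hat\Lambda-c_0(x_s-\hat x)^2,\qquad \rho_s-j_s\ge D_s\ge0. \tag{14}$$
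We claim that, for large $\sigma$, all $s\in(0,T)$ and all $x\in[0,\ell)$,
$$\rho(s,x)+\frac sT(\rho_s-j_s)\ge j_s-\frac C{\sigma^2}(x-x_s)^2. \tag{15}$$

This is immediate if $\rho(s,x)\ge M$ or $s\rho_s\ge2TM$. Otherwise $Q'=Q_{s,x}$ and $Q=Q_{s,x_s}$ both have entropy at most $2T^2M/\sigma^2$. Put $\tau=(x_s-x)/\sigma$ and $q=\partial_x\Phi(s,x)$. Lemma 6, multiplied by $\sigma/s$, gives
$$|q-q_s|\le C|\tau|\Big(\sqrt{D(s,x)}+\frac s\sigma D_s\Big).$$
The number $\lambda=\sqrt{2j_s}$ is at most $\min(|q_s|,\sqrt{2M})$. Hence
$$\tfrac12q^2\ge\lambda|q|-\tfrac12\lambda^2\ge j_s-\sqrt{2M}\,|q-q_s| .$$
Together with (6), this gives
$$\rho(s,x)\ge j_s+D(s,x)-C|\tau|\sqrt{D(s,x)}-\frac{C\ell}{\sigma^2}\,sD_s\ge j_s-C^2\tau^2-\frac sTD_s$$
for large $\sigma$. By (14), this proves (15).

Take $x=x_t$ in (15) and integrate over $t\in(s,T)$. Since $\rho_s\ge j_s$,
$$\int_s^T\rho(s,x_t)\,dt+s\rho_s\ge Tj_s-\frac C{\sigma^2}\int_0^T(x_t-x_s)^2dt .$$
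Now integrate (8) over $t$, exchange the order of integration, and use this bound and (14):
$$\int_0^T\pi(x_t)\,dt\le T\hat\Lambda-c_0\int_0^T(x_s-\hat x)^2ds+\frac C{\sigma^2}\int_0^T\!\!\int_0^T(x_t-x_s)^2\,dt\,ds .$$
The double integral is at most $2T\int_0^T(x_s-\hat x)^2ds$. So (11) holds once $\sigma^2\ge2CT/c_0$. ∎

## 8 Proof of the result for small noise

**Proof of Theorem 3(iii).** Here $T=1$ and $\hat x=\hat\kappa=1/2$. Consider the rent $\hat w(y)+\eta(y-\frac12)-\omega_\sigma$, where $\eta$ is Lipschitz and $|\eta|\le0.04$. Since $k(x)\ge x^2/2$, best responses lie in $[0,1]$. With $z=x-\frac12$, type $t\in(0,1]$ maximizes
$$\Theta_\sigma(t,z-t/2)-z^2/2,\qquad\text{where }\ \Theta_\sigma(t,z)=\mathcal C_{t/\sigma^2}\big(\eta(z+\sigma Y)\big).$$
Let $\omega_\sigma$ be this maximum for $t=1$, and let each type choose its smallest maximizer. This defines a contract, and for $x\in[0,1]$,
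$$\pi(x)=\hat\Lambda+z/2-\mathbb E[\eta(z+\sigma Y)]+\omega_\sigma. \tag{16}$$

Put $\eta_t(z)=\min_y\{\eta(y)+(y-z)^2/(2t)\}$ and $\eta_0=\eta$. This function is jointly continuous, and
$$|\Theta_\sigma(t,z)-\eta_t(z)|\le\sigma\,\mathrm{Lip}(\eta). \tag{17}$$
Indeed, $\Theta_\sigma(t,z)=\min_Q\{\int\eta(z+\sigma y)\,dQ+\sigma^2H(Q)/t\}$. Taking translates of $\Gamma$ gives the upper bound. For the lower bound, Talagrand's inequality [14] provides a coupling of $Y'\sim Q$ and $Y\sim\Gamma$ with $\mathbb E[(Y'-Y)^2]\le2H(Q)$. It follows that $\Theta_\sigma(t,z)\ge\mathbb E[\eta_t(z+\sigma Y)]$, and $\mathrm{Lip}(\eta_t)\le\mathrm{Lip}(\eta)$.

Let $\eta^+$ be the symmetric tent function with support $[0.1,0.3]$ and height $0.04$. By continuity, there is $t_1\in(0,0.1)$ such that $\eta^+_t(0.2-t/2)\ge0.03$ for $t\le t_1$. Let $\eta^-$ be the symmetric tent with support $[-t_1/4,t_1/4]$ and height $h=t_1^2/32$. Take $\eta=\eta^+-\eta^-$.

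The limit objective $\eta_t(z-t/2)-z^2/2$ has three properties:

- for $z\le0.1$ it is at most $-z^2/2$, since $\eta_t\le\eta$;
- for $t\le t_1$, its value at $z=0.2$ is at least $0.01-h>0$;
- for $t_1\le t\le1$, its value at $z=0$ is nonnegative, since $-t/2$ is at distance at least $\sqrt{2h}$ from the support of $\eta^-$.

So for every $t\in[0,1]$, each maximizer satisfies $z=0$ or $z>0.1$. In both cases $z/2-\eta(z)\ge h$. The third property and (17) also give $\lim_{\sigma\to0}\omega_\sigma\ge0$. By (16), (17) and compactness,
$$\liminf_{\sigma\to0}\ \inf_{0<t\le1}\pi(x_t)\ge\hat\Lambda+h .$$
For small $\sigma$, this contract therefore beats every affine contract under both criteria. ∎
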